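# Splitting gives an exponential speed-up for pseudomonotone mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixed variational inequalities with bounded pseudomonotone set-valued mappings on a bounded closed convex set with nonempty interior. The mappings need not be continuous, and no condition links them to the convex term $f$. Approximate solutions may use convex combinations of values at nearby points.

For one mapping $T$ in $\mathbb R^d$, with $f$ Lipschitz and given by values and subgradients, we give a splitting method whose cost is polynomial in $d$ and $\log(1/\varepsilon)$. For two mappings in a Hilbert space, with $f$ given by its resolvent, the number of oracle calls is polynomial in $1/\varepsilon$ and independent of the dimension. Both bounds also depend on the radius of a ball inside the set.

In each setting we construct Lipschitz instances on which every randomized method that sees only the sum of the operators needs exponentially many queries, even if a query returns the germ of the sum.

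**Mathematics Subject Classification:** 47J20; 49J40; 65K15; 68Q17.

**Keywords:** splitting method, generalized mixed variational inequality, pseudomonotonicity, oracle complexity

## 1 Introduction

Fix a closed convex subset $X$ of a real Hilbert space $H$, a mapping $T:X\to2^H$, and a lower semi-continuous convex function $f:H\to(-\infty,+\infty]$ that is finite somewhere on $X$. The generalized mixed variational inequality asks for $x\in X$ and $w\in T(x)$ with

$$\langle w,y-x\rangle+f(y)-f(x)\ge0,\qquad\forall y\in X.\tag{1.1}$$

Splitting methods [1–3] treat the terms of such a problem separately. If every term is monotone, so is the sum, and methods that ignore the decomposition still apply. The decomposition can then give polynomial savings, as in the work of Lee, Ryu and Yun [4].

Xia and Zou [5] sought a splitting method for (1.1) with nonmonotone $T$. They assumed that $T$ is pseudomonotone *with respect to $f$*, which makes $T+\partial f$ itself pseudomonotone. Ordinary pseudomonotonicity does not pass to sums. For example, on $[-\frac12,\frac12]$ the mapping $T(x)=1-x$ is pseudomonotone, but for $f(x)=-x$ the sum $F(x)=-x$ has no Minty point. That is, no $x^*$ satisfies $\langle F(y),y-x^*\rangle\ge0$ for all $y$.

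A Minty point underlies Konnov's combined relaxation methods [6] and the polynomial algorithms of Anagnostides et al. [7] and Soleymani et al. [8]. The last paper asks which other assumptions permit complexity polynomial in $d$ and $\log(1/\varepsilon)$. Recent nonmonotone splitting methods use semimonotonicity [9] or monotonicity relative to a common auxiliary mapping [10].

We assume only that each mapping is pseudomonotone, and show that access to the separate terms then decides whether the problem is tractable. Suppose that $X$ has diameter at most $1$ and contains a ball of radius $a$, and that the mappings are bounded by $1$. For the $\varepsilon$-solutions of Definition 2.2 we prove the following.

1. **One mapping.** In $\mathbb R^d$, with a first-order oracle for a $1$-Lipschitz $f$, problem (1.1) takes $O(d^4\log^3(2d/(a\varepsilon)))$ oracle calls (Theorem 3.1). With access only to $T+\nabla f$, smooth instances with $d=O(n)$ and $\varepsilon=2^{-O(n)}$ need $\Omega(2^n)$ queries (Theorem 6.1).
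2. **Two mappings.** For $T=T_1+T_2$, with a resolvent oracle for $f$, a number of calls polynomial in $1/(a\varepsilon)$ suffices in every Hilbert space (Theorem 5.1). With access only to $T_1+T_2$, Lipschitz instances with $f=0$ and $\varepsilon=n^{-O(1)}$ need $\Omega(2^n)$ queries (Theorem 6.2).

The polynomial in Theorem 5.1 has a very large degree, and we do not propose that method for practical use.

Searching over scalar weights is an idea of Negishi [11]. Hidden paths in lower bounds come from Hirsch, Papadimitriou and Vavasis [12]. The parity search in Section 5 is the usual one for Sperner's lemma [13].

## 2 Preliminaries

We write $B(x,r)$ for a closed ball, $[x,y]$ for a segment, and $s_+=\max\{s,0\}$.

**Definition 2.1.** A mapping $T$ is *pseudomonotone* if $\langle u,y-x\rangle\ge0$ implies $\langle v,y-x\rangle\ge0$, for all $x,y\in X$, $u\in T(x)$ and $v\in T(y)$.

We take $0<\varepsilon\le1$ and use the following assumptions. Their bounds are normalizations.

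$(A_1)$ $X$ is closed and convex, $\operatorname{diam}X\le1$, and $X$ contains a known ball $B(o,a)$.

$(A_2)$ Each mapping $T_i$ is pseudomonotone, with nonempty values in $B(0,1)$.

**Definition 2.2.** A point $x\in X\cap\operatorname{dom}f$ is an *$\varepsilon$-solution* of (1.1), with $T=\sum_iT_i$, if there are $w_i\in\operatorname{conv}T_i(X\cap B(x,\varepsilon))$ such that

$$\Big\langle\sum_iw_i,y-x\Big\rangle+f(y)-f(x)\ge-\varepsilon,\qquad\forall y\in X.$$

This follows Goldstein [14]. For $L$-Lipschitz single-valued mappings it gives the usual inequality with error $O((1+L)\varepsilon)$. In finite dimensions, if the mappings are upper semi-continuous with compact convex values, cluster points of $\varepsilon$-solutions as $\varepsilon\to0$ solve (1.1).

An evaluation returns one element of $T_i(z)$. In the rest of this section, $T$ denotes the selection returned for one mapping. Define the $1$-Lipschitz affine functions

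$$\ell_z(y)=\langle T(z),y-z\rangle/\|T(z)\|,$$

with $\ell_z=0$ if $T(z)=0$. Put

$$\mathcal L(x,\delta)=\operatorname{conv}\{\ell_z:z\in X\cap B(x,\delta)\},$$

$$Z(\delta)=\{x\in X:\text{some }\ell\in\mathcal L(x,\delta)\text{ satisfies }\ell\ge-\delta\text{ on }X\}.$$

A point of $X$ within $\delta'$ of a point of $Z(\delta)$ belongs to $Z(\delta+\delta')$. Pseudomonotonicity reads

$$\ell_z(y)\ge0\ \Longrightarrow\ \ell_y(z)\le0.\tag{2.1}$$

It follows that

$$\min\{\ell(x'),\ell'(x)\}\le\delta\qquad\text{for }\ell\in\mathcal L(x,\delta),\ \ell'\in\mathcal L(x',\delta).\tag{2.2}$$

Otherwise some $z$ near $x$ and $z'$ near $x'$ would satisfy both $\ell_z(z')>0$ and $\ell_{z'}(z)>0$.

Each $\ell=\sum_j\alpha_j\ell_{z_j}\in\mathcal L(x,\delta)$ determines $\kappa\in[0,1]$ and $w\in\operatorname{conv}T(X\cap B(x,\delta))$ with

$$|\langle w,y-x\rangle-\kappa\ell(y)|\le\delta,\qquad\forall y.\tag{2.3}$$

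Take $w=\kappa\nabla\ell$, where $\kappa=0$ if some $T(z_j)=0$, and $\kappa=(\sum_j\alpha_j/\|T(z_j)\|)^{-1}$ otherwise.

**Lemma 2.1** [15, 16]. Let $C\subset X$ be nonempty, closed and convex, let $g:C\to B(0,1)$ be any mapping, and let $0<\gamma<1$. One can find points $z_j\in C$ and convex weights $\alpha_j$ with

$$\sum_j\alpha_j\langle g(z_j),y-z_j\rangle\ge-\gamma,\qquad\forall y\in C,$$

in either of two ways.

(i) Projected gradient steps use $\lceil\gamma^{-2}\rceil$ evaluations of $g$.

(ii) If $C\subset\mathbb R^d$ has a separation oracle and contains a ball of radius $a'$, the ellipsoid method uses $O(d^2\log(2d/(a'\gamma)))$ oracle calls and polynomially many arithmetic operations.

The next lemma uses the two-level idea of [6] and the strict cuts of [7].

**Lemma 2.2.** Let $C$ be as above and $0<\tau<1$. One can find $u\in C$ and $\ell\in\mathcal L(u,\tau)$ with $\ell\ge-\tau$ on $C$. This takes $O(\tau^{-8})$ evaluations in case (i), and $O(d^4\log^2(2d/(a'\tau)))$ oracle calls in case (ii).

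*Proof.* If $y$ is a convex combination of points $z_j\in C$, then some $\ell_y(z_j)\ge0$, and so $\ell_{z_j}(y)\le0$. The KKM theorem and weak compactness give $x^*\in C$ with $\ell_z(x^*)\le0$ for all $z\in C$.

Put $\gamma=\tau^2/2$. For $x\in C$, Lemma 2.1 on $C\cap B(x,\tau)$ gives $\ell^x\in\mathcal L(x,\tau)$ with $\ell^x\ge-\gamma$ on that set and $\ell^x(x^*)\le0$. In case (ii), the set contains a ball of radius $\tau a'$.

If $\ell^x(x)\le\gamma$, evaluating $\ell^x$ at $x+\tau(y-x)$ shows that $\ell^x(y)\ge-\tau$ for all $y\in C$, and we stop. Otherwise $\langle\nabla\ell^x,x^*-x\rangle<-\gamma$. Now apply Lemma 2.1 on $C$ to $g(x)=\nabla\ell^x$. If we never stopped, its conclusion would fail at $y=x^*$. ∎

The last lemma handles approximate zeros. It is the reason for normalizing $\ell_z$.

**Lemma 2.3.** Let $0<\delta\le1$ and $0<\alpha<a\delta^3/4$. If $\ell_z(p)\ge\delta$ for some $p\in\operatorname{conv}Z(\alpha)$, then $z\in Z(\delta)$.

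*Proof.* Since $\ell_z$ is affine, we may take $p\in Z(\alpha)$. Let $\ell=\sum_j\alpha_j\ell_{z_j}\in\mathcal L(p,\alpha)$ satisfy $\ell\ge-\alpha$ on $X$.

Suppose $z\notin Z(\delta)$. By the minimax theorem, some $y\in X$ has $\ell_v(y)\le-\delta$ for all $v\in X\cap B(z,\delta)$. The set $X\cap B(y,\delta/2)$ contains a ball $Y$ of radius $a\delta/2$. For $y'\in Y$ put

$$v=z+\tfrac\delta2(p-z)+\tfrac{\delta^2}2(y'-z)\in X\cap B(z,\delta).$$

Then $\ell_z(v)\ge0$, so $\ell_v(z)\le0$. Also $\ell_v(y')\le-\delta/2$. Since $\ell_v(v)=0$, we get $\ell_v(p)\ge\delta^2/2>\alpha$, and hence $\ell_v(z_j)>0$ for every $j$.

By (2.1), $T(z_j)\ne0$ and $\ell_{z_j}(v)\le0$. The points $v$ fill a ball of radius $a\delta^3/4$. At its center every $\ell_{z_j}$ is at most $-a\delta^3/4<-\alpha$, a contradiction. ∎

## 3 Level splitting method

Here $T=T_1$ and $H=\mathbb R^d$. Put

$$\delta=\varepsilon/8,\qquad\tau=a\delta^{15},\qquad\varphi(x)=f(x)+\tfrac\varepsilon4\|x-o\|^2.$$

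**Algorithm 3.1.** To *test* a level $t$, perform Steps 1 and 2.

*Step 1. (Operator step)* Apply Lemma 2.2(ii) on $C_t=\{x\in X:\varphi(x)\le t\}$. Obtain $u$, $\ell$ and the number $\kappa$ of (2.3).

*Step 2. (Convex step)* Find a $\tau$-minimizer $v$ of $\kappa\ell+\varphi$ on $X$. If $\kappa\ell(v)+\varphi(v)\ge\varphi(u)-\varepsilon/4$, stop and return $u$. Otherwise call $t$ *low* if $\varphi(v)>t$, and *high* if not.

*Step 3. (Search)* Find a $\tau$-minimizer $x_0$ of $\varphi$ on $X$. Test $t_0=\varphi(x_0)+\tau$ and $t_0+2$. Bisect until a low level $t^-$ and a high level $t^+$ satisfy $0<t^+-t^-\le\tau$. Return the point $u^-$ found at $t^-$.

**Theorem 3.1.** Assume $(A_1)$ and $(A_2)$. Let $X\subset\mathbb R^d$ have a separation oracle, and let an oracle return the value of $f$ and a subgradient of norm at most $1$ at each point of $X$. Then Algorithm 3.1 returns an $\varepsilon$-solution after $O(d^4\log^3(2d/(a\varepsilon)))$ oracle calls. Its number of real arithmetic operations is polynomial in $d$ and $\log(1/(a\varepsilon))$.

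*Proof.* The function $\varphi$ is $2$-Lipschitz on $X$. Hence each $C_t$ with $t\ge t_0$ contains a ball of radius $a\tau/2$, and it has a separation oracle. Lemma 2.1, applied to scaled subgradients, also performs the convex minimizations. There are $O(\log(1/\tau))$ tests, which gives the cost. A point returned in Step 2 is an $\varepsilon$-solution by (2.3), so suppose that Step 2 never stops the method.

At a tested level, Slater's condition gives $s\ge0$ with

$$\ell+s(\varphi-t)\ge-\tau\quad\text{on }X.\tag{3.1}$$

Put $\mu=\kappa s$. Since $\kappa\ell(v)+\varphi(v)-t<-\varepsilon/4$, we obtain

$$(\mu-1)(\varphi(v)-t)>\varepsilon/4-\tau.\tag{3.2}$$

Thus $\mu>1$ at low levels and $\mu<1$ at high levels. The level $t_0$ is low, because otherwise the left side of (3.2) would be at most $2\tau$. The level $t_0+2$ exceeds $\max_X\varphi$ and is high. So the search is well defined.

The left side of (3.1) is at most $\tau$ at $u$. Evaluating it at $(y+u)/2$ and using the strong convexity of $\varphi$ gives

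$$\ell(y)\ge s\big(\delta\|y-u\|^2+t-\varphi(y)\big)-3\tau,\qquad\forall y\in X.\tag{3.3}$$

We use superscripts $\pm$ for the final levels. We claim that some $w'\in\operatorname{conv}T(X\cap B(u^-,2\delta))$ and $\mu'\in[0,1)$ satisfy

$$\langle w',y-u^-\rangle+\mu'(\varphi(y)-t^-)\ge-2\delta,\qquad\forall y\in X.\tag{3.4}$$

If $\|u^+-u^-\|\le\delta$, this follows from (3.1) at $t^+$ and (2.3).

Otherwise, (3.3) and $s^->1$ give $\ell^-(u^+)\ge\delta^3/2$. Then $\ell^+(u^-)\le\tau$ by (2.2), so $s^+\le4\tau/\delta^3$ by (3.3). Now (3.1) shows that $u^+\in Z(9\tau/\delta^3)$. Some $z\in B(u^-,\tau)$ has $\ell_z(u^+)\ge\delta^3/2$, and $9\tau/\delta^3<a\delta^9/32$. Lemma 2.3 gives $z\in Z(\delta^3/2)$, so $u^-\in Z(\delta)$. This proves (3.4) with $\mu'=0$.

The test at $t^-$ gives an inequality of the form (3.4) with multiplier $\mu^->1$. A convex combination of the two has multiplier $1$. Since $\varphi(u^-)\le t^-$ and $0\le\varphi-f\le\varepsilon/4$, the point $u^-$ is an $\varepsilon$-solution. ∎

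**Remark 3.1.** A general $f$ is covered if an oracle returns proximal points of $f$ over $X$, together with their values. Take the Moreau envelope of $f$ over $X$ with parameter $\varepsilon^2/16$. It is $16\varepsilon^{-2}$-Lipschitz on $X$, so after rescaling, Theorem 3.1 gives an $\varepsilon/2$-solution $x$ for the envelope. Testing at the proximal point $x'$ of $x$ gives $\|x-x'\|\le\varepsilon/2$. The envelope is at most $f$ on $X$ and at least $f(x')$ at $x$, so $x'$ is an $\varepsilon$-solution for $f$.

## 4 Ball splitting method

Now $T=T_1+T_2$ and $H$ is arbitrary. We count evaluations of the $T_i$ and resolvents of $\partial(f+\psi_X)$, where $\psi_X$ is the indicator function of $X$. Convex computations involving only $X$ and stored data are not counted. Put

$$\lambda=\frac\varepsilon{24},\quad h=\lambda^2,\quad\rho=ah^{10},\quad\nu=5\rho,\quad\eta=\rho^3,\quad\tau=\eta^{14},$$

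$$N=\lceil8/h^2\rceil,\qquad Q=\lceil1/\tau\rceil.$$

The method keeps a center $z$ and a point $x_i$ for each mapping. Up to a normal vector of $X$, the value of $T_i$ near $x_i$ is approximately $\mu_i(z-x_i)$. We seek $\mu_1=\mu_2=1/\lambda$. Each mapping also has an *anchor* $p_i$, which records approximate zeros met along the way.

For the next two lemmas, fix one mapping and put $K=\operatorname{conv}Z(\nu)$.

**Definition 4.1.** A triple $(x,c,p)\in X^3$ is *$\beta$-regular* if $\langle c-x,p-x\rangle\le\beta$ and there are a *witness* $u\in X$, a function $\ell\in\mathcal L(u,\tau)$ and $s\ge\sqrt\tau$ with

$$\operatorname{dist}(x,[p,u])\le\beta,\qquad\ell(y)\ge s(\langle c-x,y-x\rangle-\beta)\quad\forall y\in X.$$

**Lemma 4.1.** Let $(x,c,p)$ be $\beta$-regular, with $\eta\le\beta\le\nu$.

(i) Moving each entry within $X$ by at most $\gamma$ gives a $(\beta+4\gamma)$-regular triple. Replacing $p$ by a point of $[p,x]$ preserves $\beta$-regularity.

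(ii) If $(x',c',p)$ is also $\beta$-regular, then $\min\{\langle c-x,x'-x\rangle,\langle c'-x',x-x'\rangle\}\le3\beta$.

(iii) If $u'\in Z(2\sqrt\tau)$ and $\langle c-x,u'-x\rangle\ge2\beta$, then $\operatorname{dist}(x,K)\le\operatorname{dist}(p,K)+\beta$.

*Proof.* (i) Keep the same $u,\ell,s$, and use $\operatorname{diam}X\le1$. For the second statement, if $p'\in[p,x]$, then $[p',u]$ meets every segment from $x$ to a point of $[p,u]$.

(ii) Suppose both numbers exceed $3\beta$, and let $u'$ be the second witness. The function $\langle c-x,\cdot-x\rangle$ exceeds $2\beta$ somewhere on $[p,u']$ and is at most $\beta$ at $p$. It therefore exceeds $2\beta$ at $u'$, so $\ell(u')>s\beta\ge\tau$. Symmetrically $\ell'(u)>\tau$, contradicting (2.2).

(iii) It suffices to show that $u\in Z(\beta)$. If $s\le\beta/2$, then $\ell\ge-\beta$ on $X$. Otherwise some $z\in B(u,\tau)$ has $\ell_z(u')\ge\beta^2/2$. Since $2\sqrt\tau<a\beta^6/32$, Lemma 2.3 gives $z\in Z(\beta^2/2)$. ∎

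**Lemma 4.2 (Ball step).** Given $c,p\in X$, $r\ge0$ and a point of $Z(\tau)$, at most one use of Lemma 2.2 produces $b\in X\cap B(c,r)$ with one of two declared outcomes:

- *regular:* $(b,c,p)$ is $\eta$-regular and $\|c-b\|^2\ge r^2-\eta$;
- *singular:* $b\in[p,u]$ for some $u\in Z(2\sqrt\tau)$.

*Proof.* If $\|p-c\|\le r$, return $b=p$ as singular. Otherwise, if $r=0$, return $b=c$ as regular, with $u=c$, $\ell=\ell_c$ and $s=1/\eta$.

In the remaining case $0<r<1$, and

$$D=\{p+t(b'-p):t\ge1,\ b'\in B(c,r)\}$$

is closed and convex. Lemma 2.2 on $X\cap D$ gives $u$ and $\ell$. Choose $b\in[p,u]\cap B(c,r)$. Since $c\in X\cap\operatorname{int}D$, Fenchel duality gives $v\in H$ with

$$\ell(y)\ge\langle v,y\rangle-\inf_D\langle v,\cdot\rangle-\tau,\qquad\forall y\in X.$$

If $\|v\|\le\sqrt\tau$, then $u\in Z(2\sqrt\tau)$ and the outcome is singular.

Otherwise put $s=\|v\|/r\ge\sqrt\tau$ and $b_0=c-v/s$. The infimum is finite, so $\langle v,b'-p\rangle\ge0$ on $B(c,r)$, and the infimum equals $\langle v,b_0\rangle$. Hence

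$$\tfrac s2\|b-b_0\|^2\le\langle v,b-b_0\rangle\le\langle v,u-b_0\rangle\le\ell(u)+\tau\le2\tau.$$

Thus $\|b-b_0\|\le\eta/2$. We also have $\ell(y)\ge s\langle c-b_0,y-b\rangle-\tau$ and $\langle c-b_0,p-b\rangle\le0$. These inequalities give the regular outcome. ∎

The algorithm defines a trajectory for each $\theta\in[0,2N]$. Only polynomially many will be computed. The mappings are released at times $t_1=N$ and $t_2=\theta$. Let $G_k=Q^{-k}\mathbb Z\cap[0,2N]$. Every choice is stored and reused when it is needed again.

**Algorithm 4.1.**

*Step 0. (Initialization)* Use Lemma 2.2 on $X$ to find $x_i^0\in Z(\tau)$ for each mapping. Set $p_i^0=x_i^0$. Perform the following steps for $k=0,\dots,2N-1$, and Step 1 also for $k=2N$.

*Step 1. (Proximal step)* Let $z^k(\theta)$ minimize over $X$ the function

$$\lambda f(z)+\tfrac12\sum_{i=1}^2\|z-x_i^k(\theta)\|^2+\tfrac h2\|z-o\|^2.\tag{4.1}$$

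*Step 2. (Ball steps)* For each $i$ and $\theta\in G_{k+1}$, write $x=x_i^k$, $p=p_i^k$ and $c=z^k$. Put

$$\alpha=\min\{1,(k+1-t_i)_+\},\qquad r^2=(\|c-x\|^2-\alpha h^2)_+,$$

and obtain $b$ from Lemma 4.2. If the outcome is singular and $\|b-x\|>h$, put $y=x+h(b-x)/\|b-x\|$. Otherwise put $y=b$. Set $\omega=1$ for a singular outcome and $\omega=0$ for a regular one.

*Step 3. (Interpolation)* Extend $y$ and $\omega$ affinely between consecutive grid points. Set

$$x_i^{k+1}=y,\qquad p_i^{k+1}=p_i^k+\min\{1,\omega/\rho\}(x_i^{k+1}-p_i^k).$$

The minimizer of (4.1) changes by at most $(\|\Delta x_1\|+\|\Delta x_2\|)/(2+h)$. As functions of $\theta$, the points $x_i^k$ and $z^k$ are therefore $Q^k$-Lipschitz. By induction, $p_i^k$ is $(2Q^k/\rho)$-Lipschitz. Consequently,

$$x_i^k,\ z^k,\ p_i^k\text{ and }r^2\text{ vary by at most }\eta\text{ on each interval of }G_{k+1}.\tag{4.2}$$

**Theorem 4.1.** Under $(A_1)$ and $(A_2)$, the following hold for all $i$, all $\theta$ and $1\le k\le2N$.

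(i) If $k\le t_i$, then $x_i^k=p_i^k=x_i^0$.

(ii) $\|x_i^k-x_i^{k-1}\|\le h+h^3$ and $\|z^k-z^{k-1}\|\le h-h^3$.

(iii) Either $x_i^k=p_i^k$, or $(x_i^k,z^{k-1},p_i^k)$ is $\nu$-regular.

(iv) $\operatorname{dist}(p_i^k,K)\le k\nu$, where $K$ is formed from $T_i$.

(v) If $k\ge t_i+N$, then $\|z^k-x_i^k\|\le h$.

*Proof.* If $t_i\ge k+1$, then $\alpha=0$, and inductively the ball step returns $p=x_i^0$. Every grid contains the integers, so interpolation preserves this. This proves (i).

We prove (ii)–(iv) by induction, using the notation of Step 2. If $x\ne p$, then $\alpha=1$ by (i), and $(x,c_0,p)$ is $\nu$-regular with $c_0=z^{k-1}$.

*One grid point.* Suppose $L=\|b-x\|>h$. Then $r>0$. If $x\ne p$, the inequality $\|c-b\|^2\le\|c-x\|^2-h^2$ gives

$$2\langle c_0-x,b-x\rangle\ge L^2+h^2-2(h-h^3)L\ge2h^4.\tag{4.3}$$

For a regular outcome we have $\langle c-b,x-b\rangle\le3\nu$. This follows from Definition 4.1 if $x=p$, and from (4.3) and Lemma 4.1(ii) otherwise. On the other hand,

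$$2\langle c-b,x-b\rangle=\|c-b\|^2+L^2-\|c-x\|^2\ge L^2-h^2-\eta.$$

Thus $L\le h+h^3$, and $\|y-x\|\le h+h^3$ for every outcome. The function $x_i^k$ is affine on each interval of $G_{k+1}$, so the bound holds for all $\theta$. Since $2(h+h^3)/(2+h)\le h-h^3$, part (ii) follows.

For a singular outcome, $b\in[p,u]$ with $u\in K$, so $\operatorname{dist}(b,K)\le k\nu$. If $L>h$ and $x\ne p$, then (4.3) and $\langle c_0-x,p-x\rangle\le\nu$ give $\langle c_0-x,u-x\rangle\ge h^4$. Lemma 4.1(iii) then gives $\operatorname{dist}(x,K)\le(k+1)\nu$. In every singular case, therefore,

$$\operatorname{dist}(y,K)\le(k+1)\nu.\tag{4.4}$$

*Two adjacent grid points.* Let $b$ be regular, and use primes for a neighboring grid point. If $\|b-b'\|>\rho$, then (4.2) gives

$$2\langle c-b,b'-b\rangle=\|c-b\|^2+\|b-b'\|^2-\|c-b'\|^2\ge\rho^2-4\eta>30\eta.\tag{4.5}$$

If $b'$ is also regular, the symmetric inequality holds as well. This contradicts Lemma 4.1(i),(ii) with $\beta=5\eta$. So adjacent regular outcomes are within $\rho$ of each other.

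If $b'\in[p',u']$ is singular, then (4.4) also holds for $y=b$. This is clear when $\|b-b'\|\le\rho$. Otherwise (4.5) and $\langle c-b,p'-b\rangle\le2\eta$ give $\langle c-b,u'-b\rangle>15\eta$, and Lemma 4.1(iii) applies.

*Interpolation.* The anchor moves only if an endpoint of the interval is singular. Then both endpoints satisfy (4.4), which proves (iv). If $\omega\ge\rho$, then $p_i^{k+1}=x_i^{k+1}$. If $\omega<\rho$, then $x_i^{k+1}$ is within $\rho$ of a regular endpoint value. Part (iii) follows from (4.2) and Lemma 4.1(i).

*Proof of (v).* At grid points $\|c-y\|\le r$. For a shortened step this follows from

$$\|c-y\|^2\le\|c-x\|^2-\tfrac hL\alpha h^2-h(L-h)\le r^2.$$

By (4.2) and convexity, every $\theta$ satisfies

$$\|z^k-x_i^{k+1}\|^2\le(\|z^k-x_i^k\|^2-\alpha h^2)_++3\eta.\tag{4.6}$$

Together with (ii), this shows that $\|z^k-x_i^k\|\le h$ persists once it holds at a time $k\ge t_i$.

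If (v) failed, there would thus be $N$ steps with $\alpha=1$ and $\|z^k-x_i^k\|>h$. Let $E_k$ be the minimum of (4.1) less the finite number $\lambda\inf_Xf$. Then $E_k\ge0$ and $E_0\le2$. But (4.6) would give $E_{2N}\le2-Nh^2/2+6N\eta<0$. ∎

## 5 Complexity analysis

A *node* is a pair $(\theta,k)$ with $\theta\in G_{2N+1}$ and integer $N\le k\le2N$.

**Lemma 5.1.** At a node, write $x=x_i^k$ and $c=z^{k-1}$. With at most one use of Lemma 2.2, one can assign a multiplier $\mu_i\in[0,\infty]$ with the following properties.

(i) $\mu_i=0$ if $k\le t_i$, and $\mu_i=\infty$ if $k\ge t_i+N$.

(ii) If $\mu_i=\infty$, then $\|c-x\|\le2h$.

(iii) If $\mu_i<\infty$, some $w\in\operatorname{conv}T_i(X\cap B(x,2h))$ satisfies

$$\langle w,y-x\rangle\ge\mu_i(\langle c-x,y-x\rangle-h)-4h,\qquad\forall y\in X.\tag{5.1}$$

*Proof.* By (2.3), the value $0$ satisfies (iii) whenever $x\in Z(2h)$. Assign it if $k\le t_i$. Otherwise assign $\infty$ if $\|c-x\|\le2h$. Theorem 4.1 gives (i).

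In the remaining case put $m(y)=\langle c-x,y-x\rangle$. Apply Lemma 2.2 on $\{y\in X\cap B(x,h):m(y)\ge3\nu\}$ to obtain $u$ and $\ell$. The point $x+h(c-x)$ has $m>3\nu$. Hence some $s\ge0$ satisfies

$$\ell\ge s(m-3\nu)-\tau\quad\text{on }X\cap B(x,h).$$

If $\ell(x)\le h^2$, evaluating at $x+h(y-x)$ gives $\ell(y)\ge s(m(y)-h)-2h$ on $X$. Since $\ell\in\mathcal L(x,2h)$, formula (2.3) gives (5.1) with $\mu_i=\kappa s$.

If $\ell(x)>h^2$, assign $\mu_i=0$. To justify this, we first show that $\ell(p)>h^2-\nu$ for $p=p_i^k$. This is clear if $x=p$. Otherwise let $u_0,\ell_0$ witness the regularity of $(x,c,p)$. Then $\ell_0(u)\ge2\nu\sqrt\tau>\tau$, so $\ell(u_0)\le\tau$ by (2.2). The claim follows because $x$ is within $\nu$ of $[p,u_0]$.

By Theorem 4.1(iv), some $p'\in K$ has $\ell(p')\ge h^3$. Thus $\ell_z(p')\ge h^3$ for some $z\in B(u,\tau)$. Since $\nu<ah^9/4$, Lemma 2.3 gives $z\in Z(h^3)$, and so $x\in Z(2h)$. ∎

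**Theorem 5.1.** Assume $(A_1)$ and $(A_2)$. Let $T=T_1+T_2$, and let $f$ be convex, lower semi-continuous and finite somewhere on $X$. A deterministic method finds an $\varepsilon$-solution with $O(\varepsilon^{-8}\log(2/(a\varepsilon)))$ resolvent calls and uses of Lemma 2.2. The number of evaluations of $T_1$ and $T_2$ is bounded by a polynomial in $1/(a\varepsilon)$ that does not depend on $H$.

*Proof.* Call $\mu_i$ *small* if $\mu_i\le1/\lambda$, and *large* otherwise. Give a node color $0$ if $\mu_1$ is small, color $1$ if $\mu_1$ is large and $\mu_2$ is small, and color $2$ if both are large. A *door* is a pair of adjacent nodes with colors $0$ and $1$.

By Lemma 5.1(i), the row $k=N$ has only color $0$, and the row $k=2N$ has no color $0$. The column $\theta=0$ has no door. The column $\theta=2N$ has only colors $0$ and $1$, and so has an odd number of doors. Bisection finds adjacent columns whose door counts differ in parity. Some cell between them has an odd number of doors, and therefore has all three colors.

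The search computes $O(N\log Q)$ columns. To compute one, choose nested intervals of $G_1,\dots,G_{2N}$ containing $\theta$. On the $k$th interval, $x_i^k$ and $p_i^k$ are determined by the ball steps at the endpoints of the first $k$ intervals. So a column needs $O(N)$ resolvent calls and uses of Lemma 2.2. Each use costs $O(\tau^{-8})$ evaluations, which gives the stated bounds.

Choose a node $(\theta,k)$ on the lower side of the cell, and return $z=z^k(\theta)$. Write $x_i=x_i^k(\theta)$ and $m_i(y)=\langle z-x_i,y-x_i\rangle$. At every node of the cell, the points $x,c$ of Lemma 5.1 are within $2h$ of $x_i,z$ respectively. So (5.1) implies

$$\langle w,y-x_i\rangle\ge\mu_i(m_i(y)-7h)-6h.$$

For each $i$, the cell has both a small and a large multiplier. We deduce that some $w_i\in\operatorname{conv}T_i(X\cap B(x_i,4h))$ satisfies

$$\langle w_i,y-x_i\rangle\ge\lambda^{-1}(m_i(y)-7h)-6h\quad\forall y\in X,\qquad\|z-x_i\|\le3\lambda.\tag{5.2}$$

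If the large multiplier is finite, a convex combination gives the first inequality. For the second, put $y=c$ in (5.1) at the large node. Then $e=\|c-x\|$ satisfies $e^2\le h+\lambda(e+4h)$, so $e\le2\lambda$.

If the large multiplier is infinite, then $\|z-x_i\|\le6h$. Thus $m_i-7h<0$ on $X$, and the small node alone gives (5.2).

Optimality in (4.1) gives $\lambda(f(y)-f(z))+m_1(y)+m_2(y)\ge-h$. Combining this with (5.2),

$$\langle w_1+w_2,y-z\rangle+f(y)-f(z)\ge-21\lambda-12h\ge-\varepsilon.$$

Since $3\lambda+4h\le\varepsilon$, the point $z$ is an $\varepsilon$-solution. ∎

## 6 Lower bounds for methods that use the sum

An *unsplit method* knows $X$ and queries the sum $F$ of the operators. It may be randomized. A query at $x\in X$ returns the germ of $F$ at $x$, which includes its value and any derivatives. The parameters of this section are independent of those above.

Given $N\ge3$, put $m=\lceil384\ln N\rceil$ and $\xi_0=0\in\mathbb R^{2m}$. Choose $\xi_1,\dots,\xi_N$ independently and uniformly from $\{\pm m^{-1/2}\}^m\times\{0\}$ for odd indices, and from $\{0\}\times\{\pm m^{-1/2}\}^m$ for even indices. Points $x$ will have a component $\zeta\in\mathbb R^{2m}$. The next proof is a standard progress argument; compare [17].

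**Lemma 6.1.** Let $\delta>0$ and $F=F_0+\sigma G$. Let $F_0$ and an index $j(x)\in\{0,\dots,N-1\}$ be independent of the $\xi_l$. Suppose that, with $j=j(x)$,

(i) $\sigma(x)G(x)$ depends only on $x$, $\xi_j$ and $\xi_{j+1}$;

(ii) $\sigma(x)\ne0$ implies $\operatorname{dist}(\zeta,[\delta\xi_j,\delta\xi_{j+1}])\le\delta/4$.

Then an unsplit method with at most $N-2$ queries returns a point with $\sigma(x)\ne0$ and $j(x)=N-1$ with probability at most $1/N$.

*Proof.* Say that $x$ *detects* $\xi_l$ if $\|\zeta\|\le2\delta$ and $\langle\zeta,\xi_l\rangle\ge\delta/4$. This is a closed condition. By Hoeffding's inequality, a fixed point detects $\xi_l$ with probability at most $e^{-m/128}\le N^{-3}$. Consecutive vectors are orthogonal. So a point with $\sigma(x)\ne0$ and $j(x)\ge1$ detects $\xi_{j(x)}$ or $\xi_{j(x)+1}$.

Let $F^i$ equal $F$ where $j(x)<i$, and $F_0$ elsewhere. It depends only on $\xi_1,\dots,\xi_i$. Simulate the method by answering query $i$ with the germ of $F^i$, and treat the output as query $N-1$. Query $i$ is then independent of $\xi_i,\dots,\xi_N$.

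With probability at least $1-1/N$, no query $i$ detects any of these vectors. In that event $F=F^i$ near query $i$, so the simulated run is the true run. Its output detects neither $\xi_{N-1}$ nor $\xi_N$. ∎

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac18]$ and $0$ on $[\frac14,\infty)$. The *gap* of $x$ is $\max_{y\in X}\langle F(x),x-y\rangle$.

**Theorem 6.1.** For each $n\ge2$ there is a distribution of instances of (1.1) in dimension $O(n)$ that satisfy the hypotheses of Theorem 3.1 with $a\ge1/5$. In these instances $T$ and $f$ are smooth and $f$ is strongly convex. For some $\varepsilon=2^{-O(n)}$, every unsplit method making at most $2^n-2$ queries to $T+\nabla f$ finds an $\varepsilon$-solution with probability at most $2^{-n}$.

*Proof.* Let $N=2^n$ and $x=(t,\zeta)\in X=[0,1]\times B(0,1)$. Fix a smooth $q\ge0$ supported in $[-\frac34,\frac34]$ whose integer translates sum to $1$. Put

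$$q_l(t)=q(Nt-l),\qquad\gamma(t)=\delta\sum_{l=0}^Nq_l(t)\xi_l.$$

Here $\delta$ is a small constant times $N^{-2}$, chosen so that $\|\gamma'\|,\|\gamma''\|\le1/8$. Define

$$f_0=100t+\tfrac12\|x\|^2,\qquad g=-100t+\tfrac12\|x\|^2-2\langle\gamma(t),\zeta\rangle,$$

$$\sigma=2(1-q_N(t))\,\chi(\|\zeta-\gamma(t)\|/\delta),\qquad T=(\sigma+\tfrac13)\nabla g,\qquad f=f_0-\tfrac13g.$$

The Hessian of $g$ lies between $\frac12I$ and $\frac32I$. Hence $f$ is strongly convex. The mapping $T$ is pseudomonotone, being a positive multiple of a monotone mapping. The sum $F=\nabla f_0+\sigma\nabla g$ satisfies the hypotheses of Lemma 6.1 with $j(x)=\min\{\lfloor Nt\rfloor,N-1\}$. Its components are

$$F_t=100(1-\sigma)+(1+\sigma)t-2\sigma\langle\gamma',\zeta\rangle,\qquad F_\zeta=(1+\sigma)\zeta-2\sigma\gamma.$$

Let $x$ have gap at most $\varepsilon_0=10^{-4}\delta^2$. Testing at $\zeta'=2\sigma\gamma/(1+\sigma)$ gives

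$$\Big\|\zeta-\frac{2\sigma}{1+\sigma}\gamma\Big\|\le\frac\delta{100}.\tag{6.1}$$

If $t<1/(4N)$, then $\gamma=0$, so $\sigma=2$ and $F_t\le-97$. If $t>1-1/(4N)$, then $\sigma=0$ and $F_t\ge100$. Both cases contradict the gap bound.

Therefore $|F_t|\le4N\varepsilon_0$, which gives $|\sigma-1|\le1/25$. By (6.1), the factor $\chi$ equals $1$. Hence $q_N>0$, so $j(x)=N-1$ and $\sigma(x)\ne0$.

Finally, constant rescalings give the required normalizations. The Lipschitz constant of $T$ is $N^{O(1)}$, and that of $\nabla f$ is $O(1)$. Testing along short segments shows that an $\varepsilon$-solution has gap at most $N^{O(1)}\sqrt\varepsilon$. Lemma 6.1 applies with a suitable $\varepsilon=N^{-O(1)}$. ∎

On these instances Algorithm 3.1 uses $O(n^7)$ calls. For the second bound we need an exponentially long path while all constants stay polynomial in $n$.

**Theorem 6.2.** For each $n\ge2$ there is a distribution of instances in dimension $O(n^5)$, with $T=T_1+T_2$ and $f=0$, that satisfy $(A_1)$ and $(A_2)$ with $a\ge1/4$. Both mappings are single-valued and $n^{O(1)}$-Lipschitz, and $T_2$ is strongly monotone. For some $\varepsilon=n^{-O(1)}$, every unsplit method making at most $2^n-3$ queries finds an $\varepsilon$-solution with probability at most $1/(2^n-1)$.

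*Proof.* Put $N=2^n-1$.

*Ordered vectors.* We use the familiar binary-tree factorization of an order relation. For the binary words $w$ of length less than $n$, choose unit vectors $e_w$ whose pairwise inner products have modulus at most $10^{-3}n^{-2}$. Random signs provide them in dimension $O(n^5)$.

Write each $j\in\{0,\dots,N\}$ with $n$ binary digits. Let $a_j$ be the sum of the $e_w$ over the prefixes of $j$ followed by $0$, and let $b_j$ be the sum over those followed by $1$. Put $u_j=(a_j,b_j)$ and $J(v,v')=(-v',v)$. For $j\ne k$, only the longest common prefix contributes a term $\langle e_w,e_w\rangle$ to $\langle Ju_j,u_k\rangle$. Hence

$$\|u_j\|\le n,\qquad|\langle Ju_j,u_k\rangle-\operatorname{sign}(k-j)|\le10^{-3}.\tag{6.2}$$

*The mappings.* Put

$$R=2n+1,\quad\beta=90n,\quad\Lambda=\beta(n+2),\quad\mu=10^{-6}n^{-3},\quad\delta=1/(26\Lambda).$$

For $x=(u,t,\zeta)\in X=B(0,R)\times[-R,R]\times B(0,R)$, define

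$$y_k=\beta\big(\langle Ju,u_k\rangle+t+\tfrac\mu2\|x\|^2\big)\qquad(0\le k\le N),$$

$$P_{-1}=0,\qquad P_k=\min\Big\{1,\sum_{l\le k}e^{y_l}\Big\}\quad(0\le k<N),\qquad P_N=1.$$

Let $p_k=P_k-P_{k-1}$, and let $q_k$ be three times the length of $[P_{k-1},P_k]\cap[\frac13,\frac23]$. Both $p$ and $q$ are probability vectors. Let $j=j(x)$ be the first index maximizing $p_j+p_{j+1}$. Set

$$\bar u=\sum_kp_ku_k,\qquad\gamma=\delta\sum_kq_k\xi_k,$$

$$\sigma=2(1-q_N)\,\chi(1-p_j-p_{j+1})\,\chi(\|\zeta-\gamma\|/\delta),$$

$$G=(-J\bar u,1,-2\mu\gamma)+\mu x,\qquad F_0=(Ju,-1,0)+\mu x.$$

If the first factor $\chi$ is nonzero, then $q$ is supported on $\{j,j+1\}$. So $F=F_0+\sigma G$ satisfies the hypotheses of Lemma 6.1.

*The decomposition.* Move along a segment with unit direction $v$. The functions $p_k$ and $q_k$ are piecewise smooth on it, and $|\dot y_k|\le\Lambda$. Let $r$ be the first index with $P_r=1$. Then $p_k=e^{y_k}$ for $k<r$, and $p_k=0$ for $k>r$. Hence $|\dot P_k|\le\Lambda$, $\|\dot p\|_1\le2\Lambda$ and $\|\dot q\|_1\le12\Lambda$. In particular, $G$ and $\sigma$ are $n^{O(1)}$-Lipschitz.

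Put $\psi=\langle G,v\rangle$ and $\psi_0=\beta^{-1}\sum_kp_k\dot y_k$, so that $\psi=\psi_0-2\mu\langle\gamma,v_\zeta\rangle$. Almost everywhere,

$$\dot\psi_0=\mu+\beta^{-1}\sum_kp_k\dot y_k^2-\dot y_r\psi_0\ge\mu-\Lambda|\psi_0|.$$

Therefore $\dot\psi\ge\mu-26\mu\delta\Lambda-\Lambda|\psi|=-\Lambda|\psi|$. By Gronwall's inequality, $\psi$ stays nonnegative once it is nonnegative. Thus $G$ is pseudomonotone.

Let $L=n^{O(1)}$ bound the Lipschitz constant of $G$, and put $\eta=\mu/(2L)$. Then $F=T_1+T_2$, where $T_1=(\sigma+\eta)G$ is pseudomonotone and $T_2=F_0-\eta G$ is strongly monotone.

*Approximate solutions.* Let $x$ have gap at most $\varepsilon_0=10^{-4}\mu\delta^2$. With $\Delta=u-\sigma\bar u$, the components of $F$ are

$$F_u=J\Delta+\mu(1+\sigma)u,\quad F_t=\sigma-1+\mu(1+\sigma)t,\quad F_\zeta=\mu\big((1+\sigma)\zeta-2\sigma\gamma\big).$$

As before, (6.1) holds. If $\Delta\ne0$, testing at $u'=\sigma\bar u-J\Delta/\|\Delta\|$ gives $\|\Delta\|\le\varepsilon_0+6\mu R^2\le1/(1000n)$. By (6.2),

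$$\big|y_k/\beta-t-\tfrac\mu2\|x\|^2-\sigma(P_{k-1}+P_k-1)\big|\le1/200.\tag{6.3}$$

If $t>R-1$, then $p_0=1$, so $\gamma=0$, $\sigma=2$ and $F_t\ge1$. If $t<1-R$, then $q_N=1$, so $\sigma=0$ and $F_t\le-1$. Both cases contradict the gap bound. Hence $|F_t|\le\varepsilon_0$ and $|\sigma-1|\le1/100$.

We claim that two consecutive indices carry mass at least $9/10$ under $p$. Otherwise $r\ge2$ and $M=P_{r-2}>1/10$. Let $l$ be the first index with $P_l>M/2$. For $k\le l$, formula (6.3) gives

$$(y_{r-1}-y_k)/\beta\ge\sigma M/2-1/100\ge1/30.$$

Since $y_{r-1}\le0$, we get $1/20<P_l\le2^ne^{-3n}<1/20$, a contradiction.

By this claim and (6.1), both factors $\chi$ equal $1$. Hence $q_N>0$, so $j(x)=N-1$ and $\sigma(x)\ne0$.

Rescaling by factors polynomial in $n$ gives $(A_1)$ and $(A_2)$. An $\varepsilon$-solution of the rescaled problem has gap at most $n^{O(1)}\varepsilon$ in the original one. Lemma 6.1 now gives the result. ∎

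On these instances the method of Theorem 5.1 uses $n^{O(1)}$ evaluations.

**Remark 6.1.** Pseudomonotonicity cannot be weakened to quasimonotonicity in Theorems 3.1 and 5.1. (Quasimonotonicity requires the conclusion of Definition 2.1 only when $\langle u,y-x\rangle>0$.) In both constructions, $F$ is a known strongly monotone affine mapping plus a quasimonotone one, namely $\sigma\nabla g$ or $\sigma G$. Separate access to these two terms gives no more information than access to $F$.

**Remark 6.2.** We have not determined whether two pseudomonotone mappings with $f=0$ admit a splitting method that is polynomial in $d$ and $\log(1/\varepsilon)$.
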